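# Fractional Powers of Autoregressive Kernels and the Unitary Discrete Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandwidths at which the autoregressive kernel of Cuturi and Doucet is positive definite on scalar time series padded with zeros. For a model of order $p$, this kernel is a power $|I+T+T'|^{-s}$ of a Hermitian Toeplitz determinant of size $p+1$. Gaussian and Wishart integrals account for the half-integers $s$ and for $s\ge p/2$. We prove that the exponents $2/3,\,3/4,\,4/5,\dots$ are also admissible at every order, as are all $s\ge p/(p+1)$. From order three on, no exponent strictly between $1/2$ and $2/3$ is admissible. The proof writes the kernel, for every $s>1/2$, as an average over the poles of stable autoregressive models. The prior is a signed density, equal to a pairing of two solutions of the Knizhnik–Zamolodchikov equations. At $s=1-1/m$ both solutions are sums of Gram matrices in unitary representations of an affine Lie algebra. These exponents correspond to the unitary minimal models of conformal field theory.

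## 1 Introduction

The autoregressive kernel of Cuturi and Doucet (2011) compares two time series by multiplying their likelihoods under an autoregressive model and integrating out the parameters, following Seeger (2002). With a conjugate prior, the result is made of negative powers of determinants of lagged covariance matrices. In practice the exponent serves as a bandwidth and is tuned on the data, so one needs to know which exponents give a positive definite kernel.

For unstructured covariance matrices the answer is classical. The kernel $|A+A'|^{-s}$ is positive definite on real positive definite matrices of size $p+1$ exactly when
$$s\in\{0,\tfrac12,1,\dots,\tfrac p2\}\cup[\tfrac p2,\infty)\tag{1}$$
(Gindikin, 1975; Sra, 2016). In particular, the infinite divisibility asserted by Cuturi and Doucet (2011, Lemma 2) cannot hold. Scott and Sokal (2014) ask the same question for other polynomials, in terms of complete monotonicity. They determine the admissible exponents for Jordan algebra determinants, quadratic forms and series-parallel graphs, and in each case the boundary of the admissible set consists of half-integers. Kozhasov et al. (2019) compute representing measures in further examples. Wei (2026) proves that every hyperbolic polynomial in $n$ variables admits all exponents $s\ge4096n^2$.

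A lagged covariance matrix is not arbitrary, because consecutive windows of a series overlap. When the series is padded with zeros, as in the Yule–Walker method, the matrix is Toeplitz. We ask whether this structure creates admissible exponents *below* the value $s=1$ of the complex Gaussian integral, other than $0$ and $1/2$, that survive at every order. It creates infinitely many. The admissible set contains
$$\{0,\tfrac12,\tfrac23,\tfrac34,\dots,\tfrac p{p+1}\}\cup[\tfrac p{p+1},\infty),\tag{2}$$
and for $p\ge3$ it meets $[0,\frac23]$ only in $0$, $\frac12$ and $\frac23$. We know of no earlier irreducible polynomial whose admissible set has a boundary point that is not a half-integer. We do not decide the exponents between $2/3$ and $p/(p+1)$ that are missing from (2).

Our tools come from conformal field theory. Fourier transforms are known to turn $\mathfrak{sl}_2$ conformal blocks into Virasoro blocks with degenerate fields at the zeros of a rational function (Stoyanovsky, 2000; Ribault and Teschner, 2005). Our differential equations are an instance of this principle. We solve them by pairing two solutions of the equations of Knizhnik and Zamolodchikov (1984), abbreviated KZ, as the coset construction of Goddard et al. (1986) suggests. The positivity we use at integer level is a form of the transport formula of Wassermann (1998); see Gui (2023) for a general theory. Our contribution is to identify this pairing with the inverse Laplace transform of a power of the Toeplitz determinant, and to draw the consequences for its sign.

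Section 2 defines the kernel and states the main theorem. Section 3 constructs a matrix solution of the KZ equations and gives conditions for it to be positive. Section 4 builds the prior from that solution. Section 5 examines orders two and three, the latter being where the new gap first appears.

## 2 Autoregressive Kernels and Toeplitz Determinants

We restate in this section the positive definiteness of the kernel as the positivity of a measure on a cone of polynomials.

### 2.1 Padded Series

Fix an order $p\ge1$. A series $\mathbf x=(x_1,\dots,x_N)\in\mathbb C^N$ has windows $X_i=(x_i,\dots,x_{i+p})^T$. We set
$$T_{\mathbf x}=\frac1{2(N-p)}\sum_{i=1}^{N-p}X_iX_i^*,\qquad k_{p,s}(\mathbf x,\mathbf x')=|I+T_{\mathbf x}+T_{\mathbf x'}|^{-s}.$$
For real series this is the kernel $e^{-s\varphi}$ of Cuturi and Doucet with $d=1$ and $\alpha=1$. The series is *padded* if its first $p$ and last $p$ entries vanish, and $T_{\mathbf x}$ is then Toeplitz.

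**Definition 1.** $\mathcal W_p$ is the set of $s\ge0$ for which $k_{p,s}$ is positive definite on padded complex series of arbitrary lengths.

Let $\mathcal T$ be the cone of positive definite Hermitian Toeplitz matrices $T=[\gamma_{j-l}]_{j,l=0}^p$. We identify $T$ with the linear form $L(u^j)=\gamma_{j-p}$ on polynomials of degree at most $2p$, and write
$$D(L)=|T|=\pm\det[L(u^{j+l})]_{j,l=0}^p .$$
Let $\mathcal P$ be the real space of polynomials $P=\sum_{j=0}^{2p}P_ju^j$ such that $u^{-p}P(u)$ is real on the unit circle. Let $\mathcal P_+$ be the cone where it is nonnegative. If $\gamma_j=\int u^jd\mu$, then $L(P)=\int u^{-p}P\,d\mu$, so $\mathcal P_+$ is the dual cone of $\mathcal T$.

### 2.2 Admissible Exponents

**Lemma 1.** *We have $s\in\mathcal W_p$ if and only if $D^{-s}$ is the Laplace transform of a positive measure on $\mathcal P_+$. Moreover $\frac12\in\mathcal W_{p+1}\subset\mathcal W_p$, and $\mathcal W_1=\{0\}\cup[\frac12,\infty)$.*

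*Proof.* By the Fejér–Riesz theorem, the matrices $T_{\mathbf x}$ are dense in $\overline{\mathcal T}$. By homogeneity, $s\in\mathcal W_p$ therefore means that $T\mapsto|\eta I+T|^{-s}$ is a positive definite function on the semigroup $\overline{\mathcal T}$ for every $\eta>0$. A bounded function on a 2-divisible semigroup is positive definite if and only if it is completely monotone (Berg et al., 1984, §4.6). The completely monotone functions on an open convex cone are the Laplace transforms of positive measures on the dual cone (Scott and Sokal, 2014, Theorem 2.2). This proves the first claim.

Let $\mathcal Q$ be the real space of polynomials $q=\sum_{j=0}^pq_ju^j$ with $q_{p-j}=\bar q_j$. In a suitable basis, $D(L)$ is the determinant of the real quadratic form $q\mapsto L(q^2)$ on $\mathcal Q$. Hence $\mathcal W_p$ contains the set (1). For $p=1$ every positive definite form occurs, so $\mathcal W_1$ equals that set.

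Finally, write $D_p(\mu)$ for the determinant of order $p$ of a measure $\mu$. The basis $1,(1-u),\dots,(1-u)u^p$ shows that $\tau^{-1}D_{p+1}(\mu+\tau\delta_1)\to D_p(|1-u|^2\mu)$ as $\tau\to\infty$. Positive definiteness passes to this limit, which gives the inclusion. ∎

**Theorem 1.**

*(a) For every $p\ge1$, the set $\mathcal W_p$ contains $1-1/m$ for all integers $m\ge1$, and it contains $[p/(p+1),\infty)$.*

*(b) $\mathcal W_1=\mathcal W_2=\{0\}\cup[\frac12,\infty)$.*

*(c) For every $p\ge3$, we have $\mathcal W_p\cap[0,\frac23]=\{0,\frac12,\frac23\}$.*

Part (a) is proved in Section 4.3, and parts (b) and (c) in Section 5.

**Remark 1.** Part (a) applies in particular to real series. For a general $\alpha\in[0,1]$, the kernel $e^{-t\varphi}$ on padded series is a product of two Toeplitz determinants with exponents $t\alpha$ and $t(1-\alpha)$. It is positive definite whenever both exponents belong to (2).

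**Remark 2.** Let $s=1-1/m$ or $s\ge1$, and let $y_1,\dots,y_n$ be real. Take the mixed derivative of $D^{-s}$ at the identity along the $n$ rank-one Toeplitz matrices with frequencies $2y_i/p$, and let $p\to\infty$. Complete monotonicity gives
$$\sum_{\sigma\in\mathfrak S_n}s^{\#\mathrm{cycles}(\sigma)}\prod_{i=1}^n\frac{\sin(y_i-y_{\sigma(i)})}{y_i-y_{\sigma(i)}}\ \ge\ 0 .$$
The only $s>0$ for which this inequality holds for all real positive semidefinite matrices are the half-integers (Brändén, 2012).

## 3 A Positive Solution of the KZ Equations

Section 3.1 singles out one solution of the KZ equations by its behavior on the unit circle. Section 3.2 expands it in Gram matrices, and Section 3.3 deduces its positivity.

### 3.1 The Vacuum Solution

Let $\mathcal C_p$ be the set of $p$-tuples $z$ of distinct points of the open unit disc, and $\overline{\mathcal C}_p$ the same set for the closed disc. Let $t^1,t^2,t^3$ be the Pauli matrices divided by $\sqrt2$. A subscript indicates the factor of a tensor power of $\mathbb C^2$ on which they act. The operator $\Omega_{ij}=\sum_at^a_it^a_j$ is the transposition of factors $i$ and $j$, minus $\frac12$.

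For operators $V(z)$ on $(\mathbb C^2)^{\otimes p}$ that commute with $SU(2)$, consider the system
$$dV=\varepsilon\sum_{i<j}\Big(\Omega_{ij}V\,d\log(z_i-z_j)+V\Omega_{ij}\,d\log(\bar z_i-\bar z_j)\Big)-\varepsilon\sum_{i,j,a}t^a_iVt^a_j\,d\log(1-z_i\bar z_j).\tag{3}$$
Put $w_i=z_i$, $w_{p+i}=1/\bar z_i$ and $w_{ij}=w_i-w_j$. Let $\varsigma\in(\mathbb C^2)^{\otimes2p}$ be the product of the vectors $e_1\otimes e_0-e_0\otimes e_1$ placed in the factors $(i,p+i)$. We have $t^a_{p+i}\varsigma=-t^a_i\varsigma$, and $\sum_{j\ne i}\Omega_{ij}=-\frac32$ on invariant tensors. Hence (3) says that
$$v=\prod_i\bar z_i^{\,3\varepsilon/2}\,(V\otimes1)\varsigma\qquad\text{solves}\qquad\frac{\partial v}{\partial w_i}=\varepsilon\sum_{j\ne i}\frac{\Omega_{ij}}{w_{ij}}\,v,\quad 1\le i\le2p.\tag{4}$$
These are the KZ equations, which are flat. Local solutions of (3) therefore form a local system, and they are holomorphic in $z$ and $\bar z$ taken as independent variables.

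**Lemma 2.** *For $\operatorname{Re}\varepsilon<\frac12$ there are unique single-valued solutions $V^{(p)}_\varepsilon$ of (3) on $\mathcal C_p$, with $V^{(0)}_\varepsilon=1$, having the following property. Near a point of $\overline{\mathcal C}_p$ where $|z_i|=1$ exactly for $i\in I$, the function $\prod_{i\in I}(1-|z_i|^2)^{3\varepsilon/2}\,V_\varepsilon^{(p)}$ is analytic, and on that face it equals $\mathrm{Id}_I\otimes V_\varepsilon^{(p-|I|)}$.*

*Proof.* For $\varepsilon=0$ take the identity. Otherwise, the residue of (3) along $z_i\bar z_i=1$ has eigenvalue $-3\varepsilon/2$ on operators $\mathrm{Id}_i\otimes V'$, and eigenvalue $\varepsilon/2$ on operators with zero partial trace. The difference $2\varepsilon$ is not a positive integer. By the Frobenius method, solutions of the form $(1-|z_i|^2)^{-3\varepsilon/2}\times$ analytic correspond bijectively to boundary values $V=\mathrm{Id}_i\otimes V'$ that solve the restricted system.

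On this face $1-z_j\bar z_i=\bar z_i(z_i-z_j)$ and $1-z_i\bar z_j=z_i(\bar z_i-\bar z_j)$. The terms involving $i$ thus add up to $\varepsilon\,[\sum_{j\neq i}\Omega_{ij},V]\,d\log z_i$, which vanishes because $V'$ commutes with $SU(2)$. So the restricted system is (3) for the other $p-1$ points. The same applies where several faces cross.

By induction on $p$, the stated condition determines a germ of solution at every boundary point of $\overline{\mathcal C}_p$. These germs agree on overlaps by uniqueness. For $p\ge2$, the map $z\mapsto z/\max|z_i|$ is a deformation retraction of $\overline{\mathcal C}_p$ onto its boundary, so the germs extend to a unique global solution. For $p=1$ the solution is $(1-|z|^2)^{-3\varepsilon/2}\,\mathrm{Id}$. ∎

We call $V_\varepsilon=V^{(p)}_\varepsilon$ the *vacuum solution*. Its boundary condition is analogous to that of Zamolodchikov and Zamolodchikov (2001). It is holomorphic in $\varepsilon$. By uniqueness, it is invariant under rotations, equivariant under permutations, and Hermitian for real $\varepsilon$.

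### 3.2 Expansion in Gram Matrices

In this section, either $\varepsilon=1/m$ with $m\ge3$ an integer, or $\varepsilon\in(0,\frac12)$ is irrational. An integer $l\ge0$ is *allowed* if $l\le m-2$ in the first case, and always in the second. Let $E_l$ be the irreducible representation of $\mathfrak{sl}_2$ of dimension $l+1$, and let $h_l=\varepsilon\,l(l+2)/4$.

We use two standard facts about $\widehat{\mathfrak{sl}}_2$ at level $1/\varepsilon-2$. See Kac (1990, §11.7) and Tsuchiya and Kanie (1988) for the first case, and Etingof et al. (1998, Lectures 2–3) for the second.

- For allowed $l$, the irreducible highest weight module $H_l=\bigoplus_{g\ge0}H_l(g)$ with $H_l(0)=E_l$ has a nondegenerate Hermitian form with $(t^a[n])^*=t^a[-n]$. The form is positive on $E_l$. It is positive on all of $H_l$ when $\varepsilon=1/m$.
- For allowed $l$ and $l'=l\pm1$ there is a primary field $\Phi_\pm(z)$, from $\mathbb C^2\otimes H_l$ to the completion of $H_{l'}$. Its component from grade $g$ to grade $g'$ is proportional to $z^{h_{l'}+g'-h_l-g-h_1}$, and for $g=g'=0$ the coefficient is the coisometric intertwiner $\mathbb C^2\otimes E_l\to E_{l'}$. With $t^a$ acting on $\mathbb C^2$, it satisfies
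$$[t^a[n],\Phi]=z^n\Phi\,t^a,\qquad\partial_z\Phi=\varepsilon\sum_a\Big(\sum_{n\ge1}z^{n-1}t^a[-n]\,\Phi\,t^a+\sum_{n\ge0}z^{-n-1}\Phi\,t^a\,t^a[n]\Big).$$

A *path* is a sequence $\pi=(0=l_0,l_1,\dots,l_p)$ of allowed integers with steps $\pm1$. For $0<|z_1|<\dots<|z_p|$, we apply $\Phi(z_p)\cdots\Phi(z_1)$ along $\pi$ to the vacuum vector of $H_0$. This gives an equivariant map $\Theta_\pi=\sum_g\Theta_{\pi,g}$ from $(\mathbb C^2)^{\otimes p}$ to the completion of $H_{l_p}$. With $J^a_n=\sum_iz_i^nt^a_i$, the two relations above yield
$$t^a[n]\,\Theta_\pi=\Theta_\pi J^a_n\quad(n\ge0),\qquad\partial_i\Theta_\pi=\varepsilon\,\Theta_\pi\sum_{j\ne i}\frac{\Omega_{ij}}{z_i-z_j}+\varepsilon\sum_{a,\,n\ge1}z_i^{n-1}t^a[-n]\,\Theta_\pi t_i^a.\tag{5}$$
It follows that the transposed Gram matrix
$$V_\pi=\sum_{g\ge0}V_{\pi,g},\qquad V_{\pi,g}=(\Theta_{\pi,g}^*\Theta_{\pi,g})^T,$$
solves (3) formally. It is a monomial times a power series in the ratios $q_i=z_i/z_{i+1}$, their conjugates, and $y=|z_p|^2$. In the unit polydisc of these variables, the only singularities of (3) are logarithmic poles along the coordinate hyperplanes. The series therefore converges there.

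Define
$$c_\pm(l)=\frac{\Gamma(1-2\varepsilon)\,\Gamma(1\mp(l+1)\varepsilon)}{\Gamma(1-\varepsilon)\,\Gamma(1-\varepsilon\mp(l+1)\varepsilon)},\tag{6}$$
and let $c_\pi$ be the product of the numbers $c_\pm(l)$ over the steps $l\to l\pm1$ of $\pi$.

**Proposition 2.** *For $0<|z_1|<\dots<|z_p|<1$ we have $V_\varepsilon=\sum_\pi c_\pi V_\pi$.*

*Proof.* Fix an allowed $l$. Consider the Hermitian form $B=\sum_\pm c_\pm(l)\,\Phi_\pm(z)^*\Phi_\pm(z)$ on $\mathbb C^2\otimes H_l$, summed over the allowed steps. We claim that each matrix element of $(1-|z|^2)^{3\varepsilon/2}B$ is analytic across the unit circle, where this form equals the tensor product form.

We first restrict to $\mathbb C^2\otimes E_l$. Let $\Pi_\pm$ be the projections onto $E_{l\pm1}$. The eigenvalues of $\Omega$ on their ranges are $\omega_+=l/2$ and $\omega_-=-(l+2)/2$. As in (5), the restrictions of $\Phi_\pm^*\Phi_\pm$ solve
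$$yM'=\varepsilon\,\Omega M+\frac{\varepsilon y}{1-y}\sum_at^aMt^a,\qquad y=|z|^2,$$
and they are the Frobenius solutions with leading terms $y^{\varepsilon\omega_\pm}\Pi_\pm$. For $M=(1-y)^{\varepsilon/2}(f_+\Pi_++f_-\Pi_-)$ the equation reads
$$yf_\pm'=\varepsilon\omega_\pm f_\pm+\frac{\varepsilon y}{1-y}\cdot\frac{(l+2)f_++l f_-}{l+1}.$$
Euler's transformation and a comparison of coefficients show that it is solved by
$$f_\pm=y^{\varepsilon\omega_\pm}(1-y)^{-2\varepsilon}\,{}_2F_1(-\varepsilon,\,2\varepsilon\omega_\pm;\,1-2\varepsilon;\,1-y).$$
Since $\varepsilon(l+1)$ is not an integer, Gauss's connection formula applies. It shows that the coefficients of this solution on the two Frobenius solutions are the numbers (6). When $l=0$ we have $\Pi_-=0$, and when $l=m-2$ we have $c_+(l)=0$, so the forbidden steps contribute nothing. This proves the claim on $\mathbb C^2\otimes E_l$.

The commutation relations give
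$$\begin{aligned}B(e\otimes t^a[-n]\xi,\,e'\otimes\xi')={}&B(e\otimes\xi,\,e'\otimes t^a[n]\xi')\\&+\bar z^nB(e\otimes\xi,\,t^ae'\otimes\xi')-z^{-n}B(t^ae\otimes\xi,\,e'\otimes\xi').\end{aligned}$$
This recursion and its conjugate reduce every matrix element to grade zero. For $|z|=1$ the tensor product form obeys the same recursion. The claim follows.

Now let $\pi'$ be a path of length $p-1$ ending at $l$, and put $W=\sum_\pm c_\pm(l)V_{(\pi',l\pm1)}$. As $2\varepsilon$ is not an integer, near $q=0$, $y=1$ the solution $W$ is a monomial in $q,\bar q$ times
$$(1-y)^{-3\varepsilon/2}A_1+(1-y)^{\varepsilon/2}A_2,$$
with $A_1,A_2$ analytic. Its coefficients in $q,\bar q$ are matrix elements of $B$ between coefficients of $\Theta_{\pi'}$. By the claim, $A_2=0$ and the boundary value of $W$ is $V_{\pi'}\otimes\mathrm{Id}$. We multiply by $c_{\pi'}$, sum over $\pi'$, and conclude by induction and the local uniqueness in Lemma 2. ∎

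### 3.3 Positivity

Let $\Lambda=\sum_{i<j\le p}\Omega_{ij}$. On the isotypic component of type $E_l$ we have $\varepsilon\Lambda=h_l-ph_1$. Along a ray, (3) becomes
$$\tau\frac{d}{d\tau}V(\tau z)=\varepsilon(\Lambda V+V\Lambda)+2\varepsilon\sum_{a,\,n\ge1}\tau^{2n}J^a_n\,V\,(J^a_n)^*.\tag{7}$$

**Lemma 3.** *Let $\varepsilon$ be real and $\widetilde V(\tau)=\tau^{-\varepsilon\Lambda}V_\varepsilon(\tau z)\tau^{-\varepsilon\Lambda}$. If $\widetilde V(\tau)\succeq0$ and $\varepsilon(\tau'-\tau)\ge0$, then $\widetilde V(\tau')\succeq\widetilde V(\tau)$.*

*Proof.* By (7), $\widetilde V'=\varepsilon\,\mathcal E_\tau(\widetilde V)$, where the linear map $\mathcal E_\tau$ preserves positive semidefiniteness. Every term of the Picard series is therefore positive semidefinite. ∎

**Proposition 3.** *Let $\varepsilon<\frac12$. If $\varepsilon\le1/(p+1)$, or if $\varepsilon=1/m$ for an integer $m\ge3$, then $V_\varepsilon\succeq0$ on $\mathcal C_p$.*

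*Proof.* Suppose first that $\varepsilon\le0$. We show $V_\varepsilon\succ0$ by induction on $p$. By Lemma 2 this holds near the boundary of $\overline{\mathcal C}_p$, and Lemma 3 carries it inward along rays.

In the remaining cases, symmetry and continuity let us assume $0<|z_1|<\dots<|z_p|$. If $\varepsilon=1/m$, each $V_\pi$ is a Gram matrix in a Hilbert space and each $c_\pi$ is positive, so Proposition 2 gives the result.

By continuity in $\varepsilon$, it remains to treat irrational $\varepsilon\in(0,\frac1{p+1})$. Again all $c_\pi$ are positive. For a path ending at $l$, the matrix $V_{\pi,g}$ is supported on the types $E_{l'}$ with $l'\le\min(l+2g,p)$. On such a type it enters $\widetilde V(\tau)$ with the factor $\tau^{2(g+h_l-h_{l'})}$. For $g\ge1$ we have $h_{l'}-h_l\le\varepsilon gp<g$. Hence
$$\widetilde V(\tau)\to\sum_\pi c_\pi V_{\pi,0}\qquad(\tau\to0).$$
By (5), the map $\bigoplus_\pi\Theta_{\pi,0}$ solves a linear system. After division by the leading monomials, it tends as $q\to0$ to the Clebsch–Gordan decomposition of $(\mathbb C^2)^{\otimes p}$. It is therefore invertible, and the limit above is positive definite. Lemma 3 carries this positivity outward to $\tau=1$. ∎

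## 4 Averaging over the Poles of Stable Models

For $a>0$ and $z\in\mathcal C_p$, let
$$P_{a,z}(u)=a\prod_i(u-z_i)(1-\bar z_iu),\qquad\Delta(z)=\prod_{i<j}|z_i-z_j|^2\prod_{i,j}(1-z_i\bar z_j).$$
If $L$ corresponds to $T_{\mathbf x}$, then $L(P_{a,z})$ is $a/2$ times the mean squared residual of $\mathbf x$ under the autoregressive model with poles $z$. Thus $e^{-L(P_{a,z})}$ is a length-normalized Gaussian likelihood, up to a factor depending on $a$.

With $\varepsilon=1-s$, our prior on the poles is the symmetric function
$$\varrho_s(z)=\Delta(z)^{s/2}\,\operatorname{tr}\big(V_{1/3}(z)^T\,V_\varepsilon(z)\big).\tag{8}$$
We write $R_s$ for the image in $\mathcal P_+$ of the measure $a^{(p+1)s-1}\varrho_s(z)\,da\,dz$. Section 4.1 derives differential equations for $R_s$. Section 4.2 shows that it is locally finite, and Section 4.3 computes its Laplace transform.

### 4.1 Differential Equations

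The indices $i,j,k$ now run over $1,\dots,2p$, and $\partial_i=\partial/\partial w_i$. Put
$$\delta=\prod_{i<j}w_{ij},\qquad\Gamma_{ij}=\Omega_{ij}-\tfrac12,\qquad \mathsf H_i=\sum_{j\ne i}\frac{\Gamma_{ij}}{w_{ij}}.$$
Let $e_S$ be the basis tensor with $e_1$ in the factors of $S$ and $e_0$ elsewhere, and let $(\cdot,\cdot)$ be the bilinear form making this basis orthonormal. We use the level one conformal block (see Rimányi and Varchenko, 2011)
$$\psi=\sum_{|S|=p}\psi_Se_S,\qquad\psi_S=\prod_{i\in S,\,j\notin S}w_{ij}^{-1}.$$

**Lemma 4.** *The tensor attached to $V_{1/3}$ in (4) is locally a constant multiple of $\delta^{1/2}\psi$. For every solution $v$ of (4), the function $r=\delta^{-\varepsilon/2}(\psi,v)$ satisfies*
$$\partial_i^2r+(1+\varepsilon)\sum_{j\ne i}\frac{\partial_ir-\partial_jr}{w_{ij}}=0,\qquad1\le i\le2p.\tag{9}$$

*Proof.* Let $i\in S$; the other case is symmetric. Put $F(u)=\prod_{k\in S\setminus i}(u-w_k)\big/\prod_{j\notin S}(u-w_j)$. Exchanging $i$ with some $j\notin S$ multiplies $\psi_S$ by $-\operatorname{Res}_{w_j}F\big/(w_{ij}F(w_i))$. The partial fraction expansion of $F$ then gives
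$$\frac{(\mathsf H_i\psi)_S}{\psi_S}=\frac{F'(w_i)}{F(w_i)}-\sum_{j\notin S}\frac1{w_{ij}},\qquad\text{that is,}\qquad \mathsf H_i\psi=3\,\partial_i\psi+(\partial_i\log\delta)\,\psi.\tag{10}$$
Hence $\delta^{1/2}\psi$ solves (4) with $\varepsilon=\frac13$. Near the face where $w_i=w_{p+i}$ for all $i\le p$, it has the form $\prod_iw_{i,p+i}^{-1/2}\times$ holomorphic. Such a solution is determined by its leading coefficient at one point of the face, and that coefficient lies in $\mathbb C\varsigma$. This proves the first claim.

Let $\nabla_i=\partial_i+\varepsilon \mathsf H_i$. Since $\mathsf H_i$ is symmetric, (9) follows from the vanishing of
$$A(\varepsilon)=\nabla_i^2\psi+(1+\varepsilon)\sum_{j\ne i}\frac{\nabla_i\psi-\nabla_j\psi}{w_{ij}},$$
a polynomial of degree at most two in $\varepsilon$. For $g=\prod_{j<k}w_{jk}^{\gamma_{jk}}$ with $\gamma_{jk}=\gamma_{kj}$, direct computation gives
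$$\frac1g\Big(\partial_i^2+\beta\sum_j\frac{\partial_i-\partial_j}{w_{ij}}\Big)g=\sum_j\frac{\gamma_{ij}(\gamma_{ij}-1+2\beta)}{w_{ij}^2}+\sum_{j<k}\frac{2\gamma_{ij}\gamma_{ik}+\beta(\gamma_{ij}+\gamma_{ik}-\gamma_{jk})}{w_{ij}w_{ik}},$$
where the sums omit $i$. All numerators vanish for $\beta=1$ and $g=\psi_S$, so $A(0)=0$. They also vanish for $\beta=\frac23$ and $g=\delta^{-1/3}$. At $\varepsilon=-\frac13$, equation (10) gives $\nabla_i(f\psi)=\delta^{1/3}\partial_i(\delta^{-1/3}f)\,\psi$ for scalar $f$, so $A(-\frac13)=0$.

Finally, the coefficient of $\varepsilon^2$ in $A$ is
$$\Big(\sum_j\frac{\Gamma_{ij}^2+2\Gamma_{ij}}{w_{ij}^2}+\sum_{j<k}\frac{\Gamma_{ij}\Gamma_{ik}+\Gamma_{ik}\Gamma_{ij}+\Gamma_{ij}+\Gamma_{ik}-\Gamma_{jk}}{w_{ij}w_{ik}}\Big)\psi .$$
The first numerator is zero. The second is the antisymmetrizer of three factors $\mathbb C^2$, which is also zero. Thus $A=0$. ∎

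Equations (9) are those of Belavin et al. (1984), in the form that Kaneko (1993) found for Selberg integrals. We now rewrite them in the coefficients of $P$. For a polynomial $Q$ of degree at most $2p+1$, define
$$\operatorname{Bez}(Q,P)=\frac{Q(u)P(u')-Q(u')P(u)}{u-u'}=\sum_{j,l=0}^{2p}b_{jl}(P)\,u^ju'^l,\qquad\mathcal L^s_Q=\sum_{j,l}b_{jl}\frac{\partial^2}{\partial P_j\partial P_l}+s\,\partial_{Q'}.$$
Here $\partial_{Q'}$ is the derivative in the direction $dQ/du$, and all derivatives are constant complex vector fields on $\mathcal P$. Let $\mathcal O$ be the open set of all $P_{a,z}$ with $z\in\mathcal C_p$.

**Lemma 5.** *For $\operatorname{Re}s>\frac12$ and $\phi\in C_c^\infty(\mathcal O)$ we have $\int\mathcal L_Q^s\phi\;dR_s=0$.*

*Proof.* Testing on monomials $Q$ shows that $\sum_j\partial b_{jl}/\partial P_j$ is the coefficient of $u^l$ in $Q'$. The transpose of $\mathcal L^s_Q$ is therefore $\mathcal L_Q^{2-s}$, and we must show that it annihilates the density of $R_s$.

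By analyticity we may assume that no $z_i$ is zero. The roots of $P$ are then the $w_i$, and
$$P_{2p}=\pm a\prod\bar z_i,\qquad\delta=\pm\Delta\prod\bar z_i^{\,1-2p}.$$
The Jacobian of $(a,z)\mapsto P_{a,z}$ is a constant times $a^{2p}\Delta$. We also have $\operatorname{tr}(A^TB)=((A\otimes1)\varsigma,(B\otimes1)\varsigma)$. By Lemma 4, the density is locally a constant multiple of
$$P_{2p}^{\,\nu}\;r(w),\qquad\nu=(p+1)s-2p-1.$$
The function $r$ is invariant under translations and homogeneous of degree $p\nu$.

At a given $P$, it suffices to let $Q$ run through the basis $Q_i=P/(u-w_i)$, $P$, $uP$.

- For $Q_i$ we have $\operatorname{Bez}=-Q_i(u)Q_i(u')$ and $Q_i'=\sum_{j\ne i}(Q_i-Q_j)/w_{ij}$. Since $P$ is affine in $w_i$ with $\partial_iP=-Q_i$, the equation is (9).
- For $Q=P$ we have $\operatorname{Bez}=0$, and the equation is translation invariance.
- For $Q=uP$ we have $\operatorname{Bez}=P(u)P(u')$ and $Q'=P+uP'$. The operator multiplies the density by $\nu(\nu-1)+(2-s)(p+1)\nu=0$. ∎

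### 4.2 Integrability

For $i<j\le2p$, let $[ij]$ be the factor of $\Delta$ that corresponds to $w_{ij}$. It has one of the forms $z-z'$, $1-z\bar z'$ or $\bar z-\bar z'$. We have
$$\varrho_s=(Y,U),\qquad Y=\Delta^{1/2}(V_{1/3}\otimes1)\varsigma,\qquad U=\Delta^{-\varepsilon/2}(V_\varepsilon\otimes1)\varsigma.$$
By Lemma 4, up to a constant and signs, $Y_S$ is the product of the $[ij]$ over the pairs on the same side of $S$. By (3), $dU=\varepsilon\sum_{i<j}\Gamma_{ij}U\,d\log[ij]$.

**Lemma 6.** *For $\operatorname{Re}s>\frac12$, the function $\varrho_s$ has an integrable majorant on $\mathcal C_p$, locally uniformly in $s$. For real $s>1$,*
$$\|U(z)\|\le C\prod_i(1-|z_i|)^{(s-1)/2}.\tag{11}$$

*Proof.* We use the compactification of Fulton and MacPherson (1994) of the configurations of $2p$ points on the Riemann sphere. Its boundary is a normal crossing divisor, with one component for each set $K$ of $k\ge2$ indices. If $\tau_K$ are local equations of these components, then $[ij]$ is a unit times $\prod_{K\ni i,j}\tau_K$, and the volume form vanishes to order $k-2$ along $\tau_K=0$.

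Reflection in the unit circle, combined with the exchange $i\leftrightarrow p+i$, lifts to an antiholomorphic involution. Its fixed locus is a compact manifold, and $\mathcal C_p$ is a component of the complement of the divisor in it. On this locus we may take each $\tau_K$ to be real or one of a conjugate pair.

Locally $dU=\varepsilon\big(\sum_K\Gamma_K\,d\log\tau_K+\text{holomorphic}\big)U$, where $\Gamma_K$ is the sum of the $\Gamma_{ij}$ over the pairs in $K$. This Hermitian operator has eigenvalues $\frac14(l(l+2)-k(k+2))$ with $0\le l\le k$. We start from the compact set where all $|\tau_K|$ equal a small constant, and shrink each real coordinate or conjugate pair in turn. With $\varepsilon_+=\max(\operatorname{Re}\varepsilon,0)$, Gronwall's inequality gives
$$\|U\|\le C\prod_K|\tau_K|^{-\varepsilon_+k(k+2)/4}.$$

At least $k(k-2)/4$ pairs of $K$ lie on the same side of $S$. The exponent of $|\tau_K|$ in $\varrho_s\,dz$ is therefore at least
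$$\frac{k(k-2)}4-\varepsilon_+\frac{k(k+2)}4+k-2=(1-\varepsilon_+)\frac{k(k+2)}4-2>-1,$$
since $\varepsilon_+<\frac12$. This proves integrability.

For real $s>1$ we have $\varepsilon_+=0$, so $U$ is bounded. Proposition 3 and Lemma 3 give $\|V_\varepsilon(z)\|\le C\|V_\varepsilon(z/2)\|$. Hence $\|U(z)\|\le C\,(\Delta(z)/\Delta(z/2))^{(s-1)/2}$, which implies (11). ∎

**Lemma 7.** *For irrational $s>9$, the identity of Lemma 5 holds for all $\phi\in C^\infty_c(\mathcal P)$.*

*Proof.* We first treat the interior of $\mathcal P_+$, by decreasing induction on the number of distinct roots. Consider a polynomial whose roots in the disc have largest multiplicity $k\ge2$. The roots of nearby polynomials form clusters. For each cluster, let $\sigma_2,\sigma_3,\dots$ be the elementary symmetric functions of its roots minus their mean. These functions and their conjugates extend holomorphically in $P$.

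Let $\chi_\eta=\prod\chi(|\sigma_j|^2/\eta^{2j})$, the product running over all clusters and all $j$, where $\chi$ is a bump function equal to $1$ near $0$. By the induction hypothesis we may replace a test function $\phi$ of small support by $\phi\chi_\eta$. Since $2k>k+1$, it is enough to show that
$$\mathcal L^s_Q(\phi\chi_\eta)=O(\eta^{-k-1}),\qquad|R_s|(\operatorname{supp}\phi\chi_\eta)=O(\eta^{2k}).$$

For the first estimate, the terms with at most one derivative of the cutoff are $O(\eta^{-k})$. By the proof of Lemma 5, the symbol of $\mathcal L^s_Q$ on functions of the roots is
$$b(df,dg)=-\sum_i\frac{Q(w_i)}{P'(w_i)}\,\partial_if\,\partial_ig.$$
It keeps this form for the reflected roots in the coordinate $1/w$. It vanishes when $f$ and $g$ depend on disjoint sets of roots. Within one cluster, $b(d\sigma_j,d\sigma_{j'})$ is holomorphic, and by scaling it vanishes to order at least $j+j'-k-1$ as the cluster collapses. It is multiplied by a second derivative of the cutoff of size $\eta^{-j-j'}$, which gives the estimate.

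For the second estimate, $U$ is bounded, and a cluster of size $k$ contributes a factor $\eta^{2(k-1)}$ to the volume. There are three cases.

- If $k\ge3$, two indices of the cluster lie on the same side of $S$, and so do two indices of its reflection. Hence $Y=O(\eta^2)$.
- If $k=2$ and there are at least two double roots, the volume is already $O(\eta^4)$.
- If $z_1=z_2$ is the only collision, then locally $U$ is a sum of terms $(z_1-z_2)^\gamma(\bar z_1-\bar z_2)^{\gamma'}A_{\gamma\gamma'}$, with $A_{\gamma\gamma'}$ holomorphic and $\gamma,\gamma'\in\{0,2s-2\}$. When $\gamma=0$, the tensor $A_{\gamma\gamma'}$ is symmetric in factors $1,2$ on $z_1=z_2$, whereas $Y$ is antisymmetric there. Their pairing is thus divisible by $z_1-z_2$. The same holds for $\gamma'$, so $\varrho_s=O(|z_1-z_2|^2)$.

It remains to treat the boundary of $\mathcal P_+$. We cut off at distance $\eta$ from it, which costs a factor $\eta^{-2}$. On the support of this cutoff, $a\prod(1-|z_i|)^2\le\min_{|u|=1}u^{-p}P\le C\eta$. By (11), the mass of that region is locally $O(\eta^{(s-1)/4})=o(\eta^2)$. ∎

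### 4.3 The Laplace Transform of the Prior

Define a complex vector field $\mathcal X_Q$ on $\mathcal T$ by $\dot L(P)=(L\otimes L)\operatorname{Bez}(Q,P)$.

**Lemma 8.** *The fields $\mathcal X_Q$ span the complexified tangent space at every point of $\mathcal T$, and $\mathcal X_Q\log D=L(Q')$.*

*Proof.* By Carathéodory's representation of Toeplitz matrices, $L(P)=\sum_{j=0}^p\lambda_jP(u_j)$ with distinct nodes $u_j$ and nonzero weights $\lambda_j$. Hence
$$\dot L(P)=\sum_j\lambda_j^2\,(Q'P-QP')(u_j)+2\sum_{j\ne l}\lambda_j\lambda_l\frac{Q(u_j)P(u_l)}{u_j-u_l}.\tag{12}$$
The $2p+2$ numbers $Q(u_j)$ and $Q'(u_j)$ are arbitrary. If (12) vanishes for all $Q$, then $P$ has $p+1$ double zeros and is zero. This proves the first claim.

Let $\ell_j$ be the Lagrange polynomials of the nodes. The form $(f,g)\mapsto L(fg)$ is diagonal in this basis, so $\mathcal X_Q\log D=\dot L(K)$ with $K=\sum_j\ell_j^2/\lambda_j$. We have $K(u_j)=1/\lambda_j$ and $K'(u_j)=2\lambda_j^{-1}\sum_{l\ne j}(u_j-u_l)^{-1}$. In (12) the terms containing $Q(u_j)$ cancel, and $\sum_j\lambda_jQ'(u_j)$ remains. ∎

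**Theorem 4.** *For $\operatorname{Re}s>\frac12$ there is a constant $C(s)$ such that*
$$\int_0^\infty\!\!\int_{\mathcal C_p}e^{-L(P_{a,z})}\,a^{(p+1)s-1}\varrho_s(z)\,dz\,da=C(s)\,D(L)^{-s},\qquad L\in\mathcal T.\tag{13}$$
*A real $s>\frac12$ belongs to $\mathcal W_p$ if and only if $\operatorname{tr}(V_{1/3}^TV_{1-s})\ge0$ on $\mathcal C_p$.*

*Proof.* Let $f_s(L)$ be the left side. By Lemma 6 it converges and is holomorphic in $s$.

Let $s>9$ be irrational. Exponential decay on $\mathcal P_+$ allows us to take $\phi(P)=e^{-L(P)}$ in Lemma 7, which gives $\mathcal X_Qf_s=-sL(Q')f_s$. By Lemma 8, $f_sD^s$ is constant on $\mathcal T$. Analytic continuation in $s$ proves (13).

For real $s$, the function $\varrho_s$ is real, and by Lemma 2 it is positive near the face where all $|z_i|=1$. If $\varrho_s\ge0$, then $C(s)>0$ and Lemma 1 gives $s\in\mathcal W_p$. Conversely, let $s\in\mathcal W_p$. By uniqueness of Laplace transforms, $R_s$ is $C(s)$ times a positive measure. So $\varrho_s$ has constant sign, and that sign is positive. ∎

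*Proof of Theorem 1(a).* The exponents $0$ and $\frac12$ are covered by Lemma 1. For all the others, Proposition 3 gives $V_{1/3}\succeq0$ and $V_{1-s}\succeq0$. The trace in Theorem 4 is then nonnegative. ∎

**Remark 3.** The central charge attached to (9) is $c=1-6(1-s)^2/(2-s)$. At $s=1-1/m$ it equals $1-6/(m(m+1))$, the discrete series of Friedan et al. (1984). The exponent $2/3$ corresponds to the Ising model. Its prior is algebraic, namely $\varrho_{2/3}=\Delta^{-2/3}\sum_SY_S^2$.

## 5 Low Orders

We settle in this section the interval $(\frac12,\frac23)$, which is admissible at order two and excluded at order three. Together with Lemma 1 and part (a), this proves parts (b) and (c) of Theorem 1.

### 5.1 Order Two

**Proposition 5.** *The set $\mathcal W_2$ contains $(\frac12,1)$.*

*Proof.* For $s>1$, Wishart's integral shows that $D^{-s}$ is the Laplace transform of the image of
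$$\frac{|G|^{s-2}\,dG}{\pi^{3/2}\,\Gamma(s)\Gamma(s-\frac12)\Gamma(s-1)}$$
under the map $G\mapsto\sum G_{jl}\,q^{(j)}q^{(l)}$. Here $G$ is a real positive definite $3\times3$ matrix, and the $q^{(j)}$ form the basis of $\mathcal Q$ used in Lemma 1.

The symmetric matrices mapped to a given $P\in\mathcal O$ form a line. Its direction is nonsingular and indefinite, and it meets the positive definite cone. It contains no matrix of rank one, since $P$ is not a multiple of a square. So $|G|$ is a cubic with three simple real zeros on this line.

In a suitable affine parameter, the positive definite segment is $-1<\lambda<1$ and $|G|=\gamma(1-\lambda^2)(1-\beta\lambda)$, with $\gamma>0$ and $|\beta|<1$. Integrating over the segment and using (13), the density of $R_s$ at $P$ is
$$C(s)\,\frac{\kappa\,\gamma^{s-2}}{\Gamma(s)\,\Gamma(s-\frac12)^2}\;{}_2F_1\Big(1-\frac s2,\ \frac{3-s}2;\ s-\frac12;\ \beta^2\Big),$$
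where $\kappa>0$ depends only on $P$. By analytic continuation this holds for $s>\frac12$. For $\frac12<s<1$ the hypergeometric series has positive coefficients. Hence $\varrho_s$ has constant sign, and Theorem 4 applies. ∎

### 5.2 Order Three

**Proposition 6.** *Let $p=3$, $\frac12<s<\frac23$ and $\omega=e^{2\pi i/3}$. Then $\varrho_s(\tau,\tau\omega,\tau\omega^2)<0$ for small $\tau>0$. In particular $s\notin\mathcal W_3$.*

*Proof.* We have $(\mathbb C^2)^{\otimes3}=(E_1\otimes\mathcal M)\oplus E_3$ with $\dim\mathcal M=2$. The operator $2\Lambda$ equals $-3$ on the first summand and $3$ on the second. By (7), for $0<\varepsilon<\frac12$ the limit
$$G_\varepsilon(z)=\lim_{\tau\to0}\tau^{3\varepsilon}\,V_\varepsilon(\tau z)$$
exists locally uniformly in $(\varepsilon,z)$ and vanishes on $E_3$. We regard it as a Hermitian operator on $\mathcal M$.

Let $\varepsilon$ be irrational and $0<|z_1|<|z_2|<|z_3|$. By Proposition 2, $G_\varepsilon$ is the sum of $c_\pi V_{\pi,0}$ over the paths $(0,1,0,1)$ and $(0,1,2,1)$. Each $\Omega_{ij}$ has trace $-1$ on $\mathcal M$, and $c_+(0)=1$. Liouville's formula applied to (5) gives
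$$\det G_\varepsilon=c_+(1)\,c_-(1)\,c_-(2)\prod_{i<j}|z_i-z_j|^{-2\varepsilon}.$$
By symmetry and continuity, this holds for all distinct $z_i$ and all $\varepsilon\in(0,\frac12)$. Because of the factor $1/\Gamma(1-3\varepsilon)$ in $c_+(1)$, the determinant has the sign of $1-3\varepsilon$.

At $\varepsilon=\frac13$ only the path $(0,1,0,1)$ is allowed. The corresponding $\Theta_{\pi,0}$ is a nonzero solution of a linear system, so it vanishes nowhere. Hence $G_{1/3}$ is positive semidefinite of rank one.

Now take $z=(1,\omega,\omega^2)$. A cyclic permutation of these points is a rotation, so $G_\varepsilon$ commutes with the cyclic permutation of the tensor factors. That permutation has eigenvalues $\omega$ and $\bar\omega$ on $\mathcal M$. Its transpose is its inverse, so transposition exchanges the two spectral projections $\Pi$ and $\Pi'$.

Write $G_\varepsilon=g(\varepsilon)\Pi+g'(\varepsilon)\Pi'$, with the labels chosen so that $g(\frac13)>0=g'(\frac13)$. On $(\frac13,\frac12)$ we have $gg'<0$, so by continuity $g>0>g'$ on this whole interval. Therefore
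$$\tau^{1+3\varepsilon}\operatorname{tr}\big(V_{1/3}^TV_\varepsilon\big)(\tau z)\ \longrightarrow\ 2\,g(\tfrac13)\,g'(\varepsilon)<0 .$$
Theorem 4 completes the proof. ∎

### 5.3 Conclusion and Discussion

On padded scalar series, every power $s>\frac12$ of the autoregressive kernel is an average of products of likelihoods of stable models, under the signed prior (8). This prior is positive at every order for $s\ge1$ and for $s=1-1/m$. It stops being positive just below $s=2/3$, where it gives negative weight to models whose three poles form a small equilateral triangle.

The classification is complete for $p\le2$. For $p\ge3$, the exponents in $(\frac23,\frac p{p+1})$ that are not of the form $1-1/m$ remain undecided. In particular we have not shown that $2/3,3/4,\dots$ are isolated points of $\mathcal W_p$ for large $p$. Theorem 4 reduces this question to the sign of one trace, but the trace can be positive when $V_{1-s}$ is indefinite, as it is at order two. Vector-valued series lead to block Toeplitz matrices, and we do not know whether they have a similar discrete series.
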